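# Simulating Recurrences with Linear State-Space Layers of Unlimited Order: An Inverse-Ackermann Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear state-space layer (LSSL) with a large enough state realizes any causal convolution, and infinitely deep stacks reproduce nonlinear recurrences. We determine what a finite stack needs when the state is free. Our networks are causal, use exact arithmetic and arbitrary continuous position-wise maps, and may change with the length $L$. States and input channels are unlimited, and width counts the output channels of a layer. The task is to output the final state of a recurrence with real-valued inputs.

For composing $L$ rotations, the optimal width is $\Theta(L)$ at depth one, $\Theta(\log L/\log\log L)$ at depth two and $\Theta(\log^* L)$ at depth three. Each further layer gains exactly one level of the inverse-Ackermann hierarchy. At large constant width the optimal depth is $\alpha(L)+O(1)$. The lower bounds apply to any network whose worst-case error beats a constant guess, and they need no complexity assumption.

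For exact computation, the same law holds for every non-solvable connected Lie group. For nonlinear recurrences of fixed dimension, the worst-case optimal width at depth $d$ is $\Theta(1+L^{1/d}/d)$. The matching constructions use Kolmogorov superpositions and are not practical algorithms.

## 1 Introduction

Recurrent networks process long sequences one step at a time, while convolutions process all positions in parallel. Gu et al. [1] proposed to get both behaviors from one linear system,

$$\sigma_t=\overline A\sigma_{t-1}+\overline B v_t,\qquad y_t=C\sigma_t+Dv_t, \tag{1}$$

with nonlinearities only between layers. They gave two reasons why this should cost no expressivity. First, a state of large order $N$ can represent any filter. Second, infinitely many layers carry out Picard iteration for a nonlinear ODE [1, Lemma 3.2]. They also showed that a large order is cheap in principle: for structured matrices, the length-$L$ filter takes $\tilde O(N+L)$ arithmetic operations [1, Theorem 2].

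Later work found recurrences that state-space models cannot follow. These results assume finite precision, a small state, exact simulation by one fixed smooth model, or an unproved separation of circuit classes [4–8]. They leave open the question that the LSSL raises most directly: *if every filter is available, can a bounded number of layers and channels replace a recurrence?*

We show that they cannot, and we find the cost in the model of Section 3. There are three regimes.

- **Solvable group recurrences have bounded depth.** One channel suffices.
- **Non-solvable group recurrences have inverse-Ackermann depth.** At large constant width, the required depth is $\alpha(L)+O(1)$. Composing rotations of $\mathbb R^3$ is an example.
- **Nonlinear recurrences have nearly logarithmic depth.** At large constant width, the worst-case depth is $(1+o(1))\log L/\log\log L$, already in dimension one.

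| Recurrence | Depth 1 | Depth 2 | Depth 3 | Depth $d\ge3$ |
|---|---|---|---|---|
| Non-solvable Lie group | $L$ | $\log L/\log\log L$ | $\log^*L$ | $\lambda_d(L)$ |
| Nonlinear, worst case | $L$ | $L^{1/2}$ | $L^{1/3}$ | $1+L^{1/d}/d$ |

*Table 1. (**Optimal width.**) Output channels needed to compute the final state exactly, up to constant factors, when states and input channels are unlimited. The functions $\lambda_d$ are defined in Section 2.*

**Summary of Contributions**

- We prove lower bounds that hold for all causal filters and all continuous position-wise maps at infinite precision. For rotations, and for one piecewise linear recurrence, they rule out any nontrivial worst-case accuracy (Theorems 1 and 2).
- We match these bounds up to constant factors in width at every depth, using layers with unlimited input channels.
- We classify scalar switched ODEs whose vector fields are complete, analytic and have no common zero. For exact simulation, only the three regimes above occur (Corollary 4.1).

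## 2 Technical Background

We fix the recurrences to be simulated, the scale on which their cost is measured, and two classical tools.

**Recurrences.** A recurrence of dimension $n$ is $x_t=f(x_{t-1},u_t)$, with $f$ continuous and $x_0$ fixed. The states lie in a closed subset of $\mathbb R^n$, and the tokens $u_t$ lie in a compact set $U\subset\mathbb R^n$. A *word* is a finite sequence of tokens.

**Switched systems.** Let $(f_v)_{v\in V}$ be a finite family of complete vector fields. A token $u=(v,\Delta t)\in V\times[0,1]$ tells the system to follow $f_v$ for time $\Delta t$. Tokens with $\Delta t=0$ act as the identity.

An important case is a connected Lie group $G$ whose Lie algebra $\mathfrak g$ is generated by elements $X_v$. Its *group recurrence* is

$$g_t=\exp(\Delta t_t\,X_{v_t})\,g_{t-1},\qquad g_0=1. \tag{2}$$

For a matrix group, this is a linear RNN with input-dependent transitions. We write $P(w)\in G$ for the product along a word $w$, with later factors on the left.

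**The Ackermann hierarchy.** Write $F^{\circ j}$ for the $j$-th iterate of $F$. For $n\ge1$, put

$$\mathrm{Ack}_1(n)=2n,\qquad \mathrm{Ack}_{k+1}(n)=\mathrm{Ack}_k^{\circ n}(1),$$

$$\lambda_k(L)=\min\{n:\mathrm{Ack}_k(n)\ge L\},\qquad \alpha(L)=\min\{k:\mathrm{Ack}_k(3)\ge L\}.$$

Thus $\lambda_3=\log^*$. All of these functions tend to infinity.

**Superpositions.** Kolmogorov's theorem [12] gives, for each $\nu$, continuous functions $\psi_{q,p}:[0,1]\to\mathbb R$ such that every continuous $F:[0,1]^\nu\to\mathbb R$ can be written

$$F(a)=\sum_{q=0}^{2\nu}g_q\big(\Psi_q(a)\big),\qquad \Psi_q(a)=\sum_{p=1}^{\nu}\psi_{q,p}(a_p), \tag{3}$$

with continuous $g_q$. The *inner sums* $\Psi_q$ do not depend on $F$. By rescaling and Tietze extension, the same holds on any compact subset of $\mathbb R^\nu$.

**Coverings.** Lebesgue's covering theorem [13] concerns a finite open cover of $[0,1]^{n+1}$ in which no point belongs to more than $n+1$ members. It says that some member meets two opposite faces. A *continuum* is a nonempty compact connected set.

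## 3 LSSLs of Unlimited Order

Section 3.1 defines the networks, and Section 3.2 gives the description used in the proofs.

### 3.1 Deep LSSLs

Fix a length $L$. A network of **depth $d$ and width $H\ge1$** maintains features

$$z_t^0=u_t,\qquad z_t^\ell=(z_t^{\ell-1},y_t^\ell),\qquad y_t^\ell\in\mathbb R^H .$$

Layer $\ell$ applies a system (1), started at zero, to the inputs $v_t=\varphi^\ell_t(z_t^{\ell-1})$. The position-wise maps $\varphi^\ell_t$ are arbitrary continuous functions. As in the Picard construction of [1], they may depend on $t$. The dimensions of $\sigma_t$ and $v_t$ are unrestricted.

The output at position $t$ is a function of $z_t^d$. This readout is arbitrary in our lower bounds and continuous in our constructions. All parameters may depend on $L$.

For a given recurrence, $H_d(L)$ denotes the least width of a depth-$d$ network whose output at position $L$ equals the final state on every input.

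The definition allows residual connections, gating and continuous position-wise normalization. It contains the architecture of [1], whose width is the number of features times the number of channels. It also contains causal S4 [2] and Hyena [3], with each convolution stage counted as a layer.

### 3.2 A Second View

**Lemma 3.1.** *The maps computed by one layer are exactly those of the form*

$$y_t^\ell=\sum_{s\le t}\kappa^\ell_{t,s}(z_s^{\ell-1}), \tag{4}$$

*where the $\kappa^\ell_{t,s}$ are continuous with values in $\mathbb R^H$.*

*Proof.* Unrolling (1) gives $\kappa_{t,s}=C\overline A^{\,t-s}\overline B\varphi_s$, with $D\varphi_t$ added when $s=t$.

Conversely, take a state made of $L$ blocks of size $H$, numbered from $0$. Let $\overline A$ move block $i+1$ to block $i$, let $C$ read block $0$, and put $\overline B=I$ and $D=0$. Let block $i$ of $\varphi_s$ be $\kappa_{s+i,s}$, or zero if $s+i>L$. This system computes (4). ∎

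In particular, our lower bounds also cover arbitrary time-varying causal filters.

## 4 Simulating Recurrences with Deep LSSLs

We treat group recurrences in Section 4.1 and general recurrences in Section 4.2. Section 4.3 combines them. Appendices B–D contain the proofs.

### 4.1 One Ackermann Level per Layer

**Theorem 1.** *Consider the group recurrence (2).*

*(a) If $G$ is solvable, a network of depth $\dim G$ and width $1$ outputs $g_t$ at every position.*

*(b) If $G$ is not solvable, then for $L\ge16$,*

$$H_1(L)=\Theta(L),\qquad H_2(L)=\Theta\!\left(\frac{\log L}{\log\log L}\right),\qquad H_d(L)=\Theta(\lambda_d(L))\quad(d\ge3).$$

*The constants depend only on $G$ and the $X_v$, and not on $d$. For each sufficiently large fixed width, the least depth that computes $g_L$ is $\alpha(L)+O(1)$.*

*(c) If $G=SO(3)$ and $a$ is a unit vector, the lower bounds in (b) hold even for estimating $g_La$ with worst-case Euclidean error less than $1$.*

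The constant output $0$ has error $1$ in (c). So on long enough sequences, no network of a given depth and width improves on that guess, however large its state is.

The lower bound rests on causality. The last $m$ positions receive only $Hm$ numbers per layer from everything before them. Suppose that $Hm+1$ blocks can each vary a rotation angle without affecting the first $k$ layers at later positions. Their effects on layer $k+1$ then add up, so the covering theorem finds a joint variation that this layer also misses. Further blocks of the same kind insert half-turns, which stop the angles from cancelling.

Each block must be hidden from all the blocks after it. The length needed for $k+1$ layers is therefore an iterate of the length needed for $k$ layers. The upper bound follows the same recursion, storing the inner sums of (3) in the positions after each block.

### 4.2 Nonlinear Recurrences

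In a group recurrence, the effect of a block is described by a bounded number of coordinates. A block of a nonlinear recurrence can encode a table as long as the block itself, and this changes the answer.

**Theorem 2.** *Let $d,L\ge1$.*

*(a) Every recurrence of dimension $n$ satisfies $H_d(L)\le 11n\lceil eL^{1/d}/d\rceil$. Width $6n\lceil L^{1/d}\rceil$ suffices to output $x_t$ exactly at every position.*

*(b) There is a fixed recurrence on $[0,1]$, piecewise linear in the state, for which every depth-$d$ network of width $H<L^{1/d}/(4d)$ has worst-case error at least $1/2$ on $x_L$.*

Part (a) is a finite and exact counterpart of the Picard lemma. For $L\ge2$, the whole trajectory of any recurrence is computed with $\lceil\log_2L\rceil$ layers of width $12n$.

### 4.3 Scalar Differential Equations

**Corollary 4.1.** *Consider a switched system on $\mathbb R$ whose fields are complete, real analytic and have no common zero. Let $\mathfrak g$ be the Lie algebra they generate. Fix a sufficiently large width, and let $d(L)$ be the least depth that computes $x_L$ exactly. Then exactly one of the following holds.*

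1. *$\dim\mathfrak g\le2$ and $d(L)\le2$.*
2. *$\mathfrak g\cong\mathfrak{sl}_2(\mathbb R)$ and $d(L)=\alpha(L)+O(1)$.*
3. *$\dim\mathfrak g=\infty$ and $d(L)=(1+o(1))\log L/\log\log L$.*

With a binary input $v\in\{0,1\}$, examples of the three cases are

$$\dot x=-x+v,\qquad \dot x=\sin x+v,\qquad \dot x=-x+\tanh x+v .$$

The first is the equation behind gating in [1, Lemma 3.1]. The second generates the span of $1,\sin x,\cos x$. The third is a one-neuron RNN, and its Lie algebra contains all derivatives of $\tanh$ of order at least two.

### 4.4 Ablations: Which Hypotheses Matter

**Causality.** If the sum (4) may run over all $s$, then depth two and width $2n+1$ compute every final state. The first layer spreads the $2nL+1$ inner sums over the $L$ positions, and the second adds the outer terms.

**Real-valued tokens.** Over an alphabet $\{0,\dots,b-1\}$, the single number $\sum_s u_sb^{-s}$ determines the input. Lower bounds in this model therefore need infinitely many token values.

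**Input-independent mixing.** This can be relaxed at a cost. A selective diagonal layer $\sigma_t=a_t\odot\sigma_{t-1}+b_t$ with $S$ states and positive gates is two layers of width $S$. The first computes $\Lambda_t=\sum_{s\le t}\log a_s$, and the second computes $\sum_{s\le t}e^{-\Lambda_s}\odot b_s$. The lower bounds thus cover hybrids of long convolutions and such layers, provided the selective states count toward the width.

## 5 Discussion

Unlimited state does not let a network of bounded depth and width replace a recurrence. For scalar analytic systems, the remaining cost is determined by the Lie algebra.

**Related work.** The proofs draw on lower bounds for causal models, dimension theory and the complexity of group products. Appendix A compares the results and credits these ideas.

**Limitations.** The constructions use highly irregular position-wise maps, exact arithmetic and many input channels. They show that a stronger lower bound must restrict the model further. We do not determine the optimal width when input channels are also counted. The lower bounds still hold there, but they may not be tight.

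All lower bounds are worst-case. Apart from Theorems 1(c) and 2(b), they concern exact computation. The upper bound in Theorem 1(b) is for the final state only. Since $\alpha(L)$ is tiny at practical lengths, Theorem 1 is a structural statement and does not predict the performance of trained models.

**Conclusion and future work.** The main open case is softmax attention. What a block sends to a later position then depends on that position's query, and our dimension count no longer applies. It would also be useful to extend Corollary 4.1 to higher dimensions.

## A Related Work

**Expressivity of state-space models.** Linear recurrences with position-wise nonlinearities are universal when the width may grow [22, 23]. Merrill et al. [4] place log-precision models in $\mathsf{TC}^0$, which excludes non-solvable state tracking if $\mathsf{TC}^0\ne\mathsf{NC}^1$. Conditional separations between linear and nonlinear RNNs appear in [10]. The results of [5, 6] concern a fixed model at finite precision, and those of [7] bound a product of state size and precision. Lizaire et al. [9] separate second-order RNNs from RNNs that are nonlinear only in depth.

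Heo et al. [8] are closest in subject. They show that a smooth stack of $k$ abelian layers has a Lie algebra of derived length at most $k$. They also simulate words of length $L$ with about $\log_2L$ layers. Our lower bounds allow a different network at each length, with any state size and merely continuous maps.

**Sources of the techniques.** Chen, Peng and Wu [11] exploit causality through blocks of rapidly decreasing length, in a finite-precision lower bound for Transformers. We use that idea, and Appendix B.4 is a topological form of pointer chasing. Letting a non-solvable group control its own computations goes back to Barrington [17]. Wagstaff et al. [21] give topological lower bounds for a single continuous sum. Lemma B.1 is a version, for continua, of the classical bound on the Urysohn width of a cube. Theorem 1(a) is the Wei–Norman construction [24] in discrete time, and is included for completeness.

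**Inverse-Ackermann bounds.** Such bounds are known for range queries, superconcentrators and prefix circuits [18–20]. Those problems have many outputs and charge for wires or stored products. Here there is one output and wires are free. The hierarchy arises because few positions remain near the end of a causal sequence.

## B Lower Bound Proofs

- Appendix B.1 proves the topological lemma.
- Appendix B.2 describes what a prefix sends to later positions.
- Appendices B.3 and B.4 treat group recurrences and nonlinear recurrences.

For an integer $h\ge1$, define

$$F_0(m)=m+1,\qquad F_{k+1}(m)=F_k^{\circ hm}(m),\qquad \mathcal L_d(h)=F_d(1),\qquad \mathcal P_d(h)=\prod_{j=1}^d(jh+1).$$

These functions are nondecreasing in $m$ and $h$.

We also use **Krener's theorem** [14]. Suppose that smooth complete fields $f_v$ on an $n$-manifold generate a Lie algebra that spans the tangent space at a point $a$. Then for some $v_1,\dots,v_n$, the map

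$$(t_1,\dots,t_n)\mapsto e^{t_nf_{v_n}}\cdots e^{t_1f_{v_1}}(a)$$

is a local diffeomorphism at some point of $(0,1)^n$.

### B.1 Connected Level Sets

**Lemma B.1.** *Let $K_1,\dots,K_{n+1}$ be continua in Euclidean spaces, with marked points $p_i^0,p_i^1\in K_i$. Let $\Phi:\prod_iK_i\to\mathbb R^n$ be continuous. Then there are a continuum $C\subset\prod_iK_i$ on which $\Phi$ is constant, an index $i$, and points $q,q'\in C$ with $q_i=p_i^0$ and $q_i'=p_i^1$.*

*Proof.* Extend $\Phi$ continuously to the ambient space, and fix $0<\eta<1$. The open $\eta$-neighborhood of $K_i$ is connected, so it contains a path $\gamma_i$ from $p_i^0$ to $p_i^1$. Let $\gamma=\prod_i\gamma_i$, defined on $[0,1]^{n+1}$.

Cover $\mathbb R^n$ by open sets of diameter at most $\eta$, with no point in more than $n+1$ of them. The connected components of their preimages under $\Phi\circ\gamma$ form an open cover of the cube with the same multiplicity bound. Pass to a finite subcover. By Lebesgue's theorem, some member $O$ meets two opposite faces, say in direction $i(\eta)$.

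The closure $C_\eta$ of $\gamma(O)$ is a continuum on which $\Phi$ varies by at most $\eta$. Its projection to factor $i(\eta)$ contains both marked points.

Choose a sequence $\eta\to0$ along which $i(\eta)$ is constant and $C_\eta$ converges in the Hausdorff metric. A Hausdorff limit of continua is a continuum. This limit lies in $\prod_iK_i$ and has the required properties. ∎

### B.2 Invisible Families

Fix a network in the form (4). A word $w$ of length $s<L$ determines the features at positions up to $s$. Its *trace* in layer $\ell$ is

$$\tau^\ell(w)=\Big(\sum_{r\le s}\kappa^\ell_{t,r}(z_r^{\ell-1})\Big)_{s<t\le L}\in\mathbb R^{H(L-s)}.$$

Write $w\sim_kw'$ if the two words have equal length and equal traces in layers $1,\dots,k$. A set $K$ of words of equal length is **$k$-invisible after $w$** if $wp\sim_kwp'$ for all $p,p'\in K$. Every such set is $0$-invisible.

The trace $\tau^\ell(wp)$ is the sum of two parts. One is $\tau^\ell(w)$ restricted to the positions after $p$. The other comes from the positions of $p$, and we call it the *contribution* $\chi^\ell(w,p)$. It is continuous in $p$.

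**Lemma B.2.** *If $w\sim_kw'$, then for every continuation $p$ the features $z^k_t$ agree at the positions of $p$. Hence $\chi^\ell(w,p)=\chi^\ell(w',p)$ for all layers $\ell\le k+1$, and $wp\sim_kw'p$.*

*Proof.* At a position of $p$, split (4) into the terms from the prefix and the terms from $p$. For $\ell\le k$, the first part agrees by hypothesis, and the second agrees by induction on $\ell$. Contributions to layers up to $k+1$ depend only on the features $z^k_t$. ∎

**Lemma B.3.** *Let $k<d$, and let $K_1,\dots,K_M$ be continua of words with reference points $p_i^*\in K_i$. Suppose that each $K_i$ is $k$-invisible after $wp_1^*\cdots p_{i-1}^*$. Then $K_1\times\dots\times K_M$ is $k$-invisible after $w$, and*

$$\tau^{k+1}(wp_1\cdots p_M)=c+\sum_{i=1}^M\phi_i(p_i)$$

*for a constant $c$ and continuous maps $\phi_i$.*

*Proof.* Lemma B.2 and induction on $i$ give

$$wp_1\cdots p_i\sim_kwp_1^*\cdots p_{i-1}^*p_i\sim_kwp_1^*\cdots p_i^*.$$

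By Lemma B.2 again, the contribution of $p_i$ to layer $k+1$ is $\chi^{k+1}(wp_1^*\cdots p_{i-1}^*,p_i)$. Let $\phi_i$ be its restriction to the positions after $p_M$. ∎

### B.3 Non-solvable Groups

Suppose that $G$ is not solvable. We define a set of *admissible directions* in $\mathfrak g$, invariant under $\mathrm{Ad}$, in two cases.

**Split case: $\mathfrak g$ contains $\mathfrak{sl}_2(\mathbb R)$.** A nonzero $\xi$ is admissible if it is the element $E_+$ of a triple with $[E_0,E_\pm]=\pm2E_\pm$ and $[E_+,E_-]=E_0$. The three elements

$$E_+,\qquad E_-,\qquad E'=\mathrm{Ad}_{\exp E_-}E_+=E_+-E_0-E_-$$

are then admissible, and they form a basis of this subalgebra.

**Compact case: $\mathfrak g$ contains no $\mathfrak{sl}_2(\mathbb R)$.** The Levi factor is then nonzero and of compact type, so $G$ has a nontrivial compact semisimple quotient. Words with different products in the quotient have different products in $G$. We may therefore replace $G$ by this quotient.

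Choose a basis $E_1,E_2,E_3$ of a copy of $\mathfrak{so}(3)$, with $[E_1,E_2]=E_3$ and cyclically. The admissible directions are the conjugates of $E_1$, which include $E_2$. Every admissible $\xi$ thus has an admissible partner $\eta$ with

$$\mathrm{Ad}_{\exp(\pi\eta)}\,\xi=-\xi .$$

**Definition.** A **$\xi$-switch** is a continuum $K$ of words of equal length such that

$$P(p)=g\exp(\theta(p)\xi)\qquad(p\in K)$$

for some fixed $g\in G$ and continuous $\theta:K\to\mathbb R$. In the split case, we require $\theta(K)$ to contain a neighborhood of $0$. In the compact case, we require it to contain $[0,\pi]$.

A constant added to $\theta$ can be absorbed into $g$, and $\theta(K)$ is an interval. So it is enough to check that $\theta$ is nonconstant in the split case, or varies by at least $\pi$ in the compact case.

Switches can be concatenated as follows. Prescribe admissible directions $\zeta_1,\dots,\zeta_M$. Having chosen switches with constants $g_1,\dots,g_{i-1}$, put $\Gamma_{i-1}=g_{i-1}\cdots g_1$, and choose the next switch in direction $\mathrm{Ad}_{\Gamma_{i-1}}\zeta_i$. Induction on $M$ gives

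$$P(p_1\cdots p_M)=\Gamma_M\exp(\theta_M(p_M)\zeta_M)\cdots\exp(\theta_1(p_1)\zeta_1). \tag{5}$$

**Lemma B.4.** *There is a constant $r$ such that every admissible direction has a switch of length $r$.*

*Proof.* Apply Krener's theorem to the right-invariant fields $X_v$. It gives $g\in G$, $\epsilon>0$ and a continuous choice of words of length $\dim G$ with products $g\exp Y$, for $\|Y\|\le\epsilon$. Taking $Y=\theta\xi$ settles the split case.

In the compact case, use an $\mathrm{Ad}$-invariant norm, so that all admissible directions have the same norm. Concatenate $\lceil\pi\|\xi\|/\epsilon\rceil$ of these families by (5), with every $\zeta_i=\xi$. Their angles add. ∎

**Proposition B.5.** *Put $h=8rH$. Let $0\le k\le d$ and $m\ge1$. Let $w$ be a word with $L-|w|\ge F_k(m)$ if $k\ge1$, or with $L-|w|\ge m+r$ if $k=0$. Then every admissible $\xi$ has a switch of length $L-|w|-m$ that is $k$-invisible after $w$.*

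*Proof.* Surplus positions can be filled with identity tokens, placed first and treated as part of $w$. The case $k=0$ is then Lemma B.4. Assume the claim for some $k<d$, and fix $m$ and $\xi$.

*Step 1: lay out the blocks.* Put $n=Hm$. We use $n+1$ *data blocks* with prescribed direction $\xi$. Each is preceded by *control blocks*: one with direction $\eta$ in the compact case, or three with directions $E_+,E_-,E'$ in the split case, where $E_+=\xi$. The total number of blocks is $M\le4(n+1)\le8Hm$.

Set $m_0=m$, and let $m_{j+1}=F_k(m_j)$ if $k\ge1$ and $m_{j+1}=m_j+r$ if $k=0$. Since $Mr\le hm$, we have $m_M\le F_{k+1}(m)$ in both cases. The blocks therefore fit, with block $i$ starting when $m_{M-i+1}$ positions remain and ending when $m_{M-i}$ remain.

Fill the blocks from left to right by the induction hypothesis. For block $i$, use the prefix $wp_1^*\cdots p_{i-1}^*$, with arbitrary reference points, and the direction required by (5). Lemma B.3 applies to the resulting switches.

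*Step 2: hide the data from layer $k+1$.* Number the data blocks $1,\dots,n+1$, with angles $\theta_j$. In each, mark two points with different angles, taking the angles $0$ and $\pi$ in the compact case.

Let $\Phi$ be the sum of the maps $\phi_i$ of Lemma B.3 over the data blocks. It takes values in $\mathbb R^{Hm}=\mathbb R^n$. Lemma B.1 gives a continuum $C$ of data on which $\Phi$ is constant, and two points $q,q'\in C$. Put

$$\delta_j=\theta_j(q_j')-\theta_j(q_j).$$

Some $\delta_j$ is nonzero, and in the compact case some $\delta_j$ equals $\pi$.

By Lemma B.3, the words with data in $C$ form a $(k+1)$-invisible family for *every* fixed choice of the control blocks. We may therefore choose the controls after seeing $\delta$.

*Step 3: choose the controls.* Let $c_j$ be the combined factor in (5) from the controls just before data block $j$. We choose it so that $\mathrm{Ad}_{c_j^{-1}}\xi=\rho_j\xi$ for a scalar $\rho_j$. Moving these factors to the left turns (5) into

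$$P=\Gamma_M\,c_{n+1}\cdots c_1\,\exp\Big(\sum_j\omega_j\theta_j\,\xi\Big),\qquad\omega_j=\rho_1\cdots\rho_j .$$

In the compact case, $c_j$ can be $1$ or $\exp(\pi\eta)$. Every sign vector $\omega$ is therefore available. Choose signs with $\omega_j\delta_j=|\delta_j|$. The angle $\sum_j\omega_j\theta_j$ then differs by at least $\pi$ between $q$ and $q'$.

In the split case, the three control angles range independently over neighborhoods of $0$. By the inverse function theorem in the subgroup generated by the triple, $c_j$ can be $\exp(s_jE_0)$ for every small $s_j$. This gives $\rho_j=e^{-2s_j}$, so $\omega$ ranges over a neighborhood of $(1,\dots,1)$. Choose it with $\sum_j\omega_j\delta_j\ne0$.

In both cases we obtain a $(k+1)$-invisible $\xi$-switch. ∎

**Corollary B.6.** *If $L\ge\mathcal L_d(8rH)$, then for every admissible $\xi$ there is a $\xi$-switch of length $L$ on which the output at position $L$ is constant.*

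*Proof.* Apply Proposition B.5 with $k=d$, $m=1$ and $w$ empty, and append an identity token. By Lemma B.2, $z_L^d$ is constant. ∎

### B.4 Nonlinear Recurrences

Consider a recurrence with scalar state, and write $f_w$ for the state map of a word $w$. A **lookup table of size $\nu$ on an interval $J$** consists of points $a_1,\dots,a_\nu\in J$ and a continuous family of words $w(b)$, for $b\in[0,1]^\nu$, such that

$$f_{w(b)}(a_i)=c_i+\epsilon b_i\qquad(1\le i\le\nu).$$

Here $c_i$ and $\epsilon>0$ are constants, and the words have a common length of at most $\nu+1$.

Call a collection $\mathcal J$ of nondegenerate intervals *closed under lookup* if three conditions hold:

1. Some continuum of single tokens sends $x_0$ onto a set containing a member of $\mathcal J$.
2. Every $J\in\mathcal J$ has lookup tables of every size, with all $[c_i,c_i+\epsilon]\in\mathcal J$.
3. Some padding token fixes every point of every $J\in\mathcal J$.

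**Proposition B.7.** *Suppose that $\mathcal J$ is closed under lookup and $L>\mathcal P_d(3H)$. Then there is a $d$-invisible continuum of words of length $L-1$ whose end states cover a member of $\mathcal J$.*

*Proof.* Put $m_d=1$ and $m_{j-1}=(3jH+1)m_j$, so that $m_0=\mathcal P_d(3H)<L$. We construct $j$-invisible continua $K_j$ of prefixes of length $L-m_j$, whose end states cover some $J_j\in\mathcal J$. Conditions 1 and 3 give $K_0$.

Given $K_{j-1}$, put $n=jHm_j$ and take a lookup table of size $n+1$ on $J_{j-1}$. Its words have length at most $n+2\le m_{j-1}-m_j$. Pad them at the end to length $m_{j-1}-m_j$.

By Lemma B.2, the contributions of $w(b)$ to layers $1,\dots,j$ do not depend on the prefix $p\in K_{j-1}$. Together they define a continuous map $\Phi:[0,1]^{n+1}\to\mathbb R^n$. Lemma B.1 gives a continuum $C$ on which $\Phi$ is constant and some coordinate $b_i$ takes both values $0$ and $1$.

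Now fix a prefix $p\in K_{j-1}$ with end state $a_i$, and let

$$K_j=\{p\,w(b):b\in C\}.$$

This continuum is $j$-invisible, and its end states cover $[c_i,c_i+\epsilon]$. ∎

**Proof of Theorem 2(b).** Take $U=[0,1]\cup\{2\}$ and $x_0=1/4$. For $u\in[0,1]$, let $f(\cdot,u)$ be the piecewise linear function through

$$(0,0),\quad(\tfrac18,\tfrac14),\quad(\tfrac14,\tfrac{1+u}2),\quad(\tfrac12,\tfrac12),\quad(1,1).$$

Let $f(x,2)=\max(0,2x-1)$.

We check that $\mathcal J=\{[\frac12,1]\}$ is closed under lookup. Conditions 1 and 3 are immediate. For condition 2, take $w(b)=(2,b_1,\dots,b_\nu)$ and $a_i=(1+2^{-i-1})/2$. The first token sends $a_i$ to $2^{-i-1}$. The next $i-1$ tokens double the state until it equals $1/4$. Token $b_i$ then sends it to $(1+b_i)/2$, where it stays.

If $H<L^{1/d}/(4d)$, then $L>(4dH)^d\ge\mathcal P_d(3H)$. Append the token $2$ to the words of Proposition B.7. By Lemma B.2 the output is constant on these inputs, while $x_L$ takes both values $0$ and $1$. ∎

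## C Constructions

- Appendix C.1 matches Corollary B.6.
- Appendix C.2 treats solvable groups.
- Appendix C.3 proves Theorem 2(a).

The *rank* of position $t$ is $L+1-t$, so ranks count backward from the end.

A real function of the input is **$k$-additive over a set $S$ of positions** if it equals $\sum_{s\in S}\phi_s(z_s^k)$ with continuous $\phi_s$. By Lemma 3.1, it can be placed in any channel of any layer after $k$, at any position $t\ge\max S$. Maps defined only on a compact set of reachable features are extended by Tietze's theorem.

### C.1 Arbitrary Groups

Fix an embedding of the manifold $G$ in some $\mathbb R^n$.

**Proposition C.1.** *If $L\le\mathcal L_d(h)$, then a network of depth $d$ and width $10nh$ computes $g_L$.*

*Proof.* Define $\tilde F_0(m)=m+1$ and $\tilde F_{k+1}(m)=\tilde F_k^{\circ hm}(2m)$. By induction, $\tilde F_k\ge F_k$.

A *level-$k$ block with offset $m$* is the set of ranks in $(m,\tilde F_k(m)]$. A level-$0$ block is a single position. For $k\ge1$, a level-$k$ block splits into $(h+1)m$ *pieces*:

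- the $m$ single positions with ranks in $(m,2m]$;
- $hm$ consecutive blocks of level $k-1$, with offsets $2m,\tilde F_{k-1}(2m),\dots$.

Start with the level-$d$ block of offset $1$ and split recursively. Discard ranks above $L$, and discard blocks that become empty. The top block then consists of positions $1,\dots,L-1$.

For $k\ge1$, the *hosts* of a level-$k$ block with offset $m$ are the positions with ranks in $(\lfloor m/2\rfloor,m]$. A single position is its own host. Two properties follow.

First, distinct blocks of the same level $k\ge1$ have disjoint hosts. The blocks are disjoint, and before discarding, each extends to at least twice its offset. Their offsets therefore differ by a factor of at least two.

Second, the hosts of a block come later in time than the hosts of its pieces, since the latter all have rank greater than $m$.

We claim that every continuous real function of the product over a level-$k$ block can be made $k$-additive over its hosts. This is clear for $k=0$.

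For $k\ge1$, list the coordinates of the products over the pieces. There are $\nu\le2hmn$ of them, and they range over a compact set. Each term $\psi_{q,p}$ of an inner sum (3) in these coordinates is a continuous function of the product over one piece. By induction, each inner sum $\Psi_q$ is $(k-1)$-additive over the hosts of the pieces.

Layer $k$ can therefore deliver these inner sums to the hosts of the block. There is room for all of them, because

$$2\nu+1\le5hmn\le10nh\,\lceil m/2\rceil .$$

A continuous function of the block product is a continuous function of the listed coordinates. By (3), it equals $\sum_qg_q(\Psi_q)$, which is $k$-additive over the hosts. This proves the claim.

The only host of the top block is position $L$. So every coordinate of $g_{L-1}$ is a continuous function of $z_L^d$. The readout multiplies $g_{L-1}$ by the factor of the last token. ∎

### C.2 Solvable Groups

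**Proof of Theorem 1(a).** The factors in (2) lift continuously to the universal cover, so we may assume that $G$ is simply connected. We prove the following by induction on $\dim G$. If each $\gamma_t\in G$ is a continuous function of the features at position $t$, then $\dim G$ further layers of width one give $\gamma_t\cdots\gamma_1$ at every position.

If $\dim G>0$, there is a surjective homomorphism $a:G\to\mathbb R$ whose kernel $G'$ is connected, simply connected and solvable. Choose $X$ with $a(\exp sX)=s$. One layer computes $S_t=\sum_{s\le t}a(\gamma_s)$. Position $t$ then also knows $S_{t-1}=S_t-a(\gamma_t)$, and hence

$$\gamma_t'=\exp(-S_tX)\,\gamma_t\,\exp(S_{t-1}X)\in G'.$$

Since $\gamma_t\cdots\gamma_1=\exp(S_tX)\,\gamma'_t\cdots\gamma'_1$, the induction hypothesis for $G'$ finishes the proof. ∎

### C.3 Nonlinear Recurrences

**Proof of Theorem 2(a).** Both constructions repeat one step. Suppose that a state $x'$ is reached from a state $x$ through $b$ tokens. Apply (3) to the coordinates of $x'$, viewed as functions of $n(b+1)$ real variables.

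Each of the $2n(b+1)+1$ inner sums splits into a function of $x$ and a *token part*, which is $0$-additive. Distribute the token parts among some host positions, none earlier than the last of the tokens, and give $x$ to every host. If all of this has arrived by layer $j$, then the coordinates of $x'$ are $j$-additive over the hosts.

*The final state.* Let $h=\lceil eL^{1/d}/d\rceil$, $m_d=1$ and $m_{j-1}=(jh+1)m_j$. Then

$$m_0=\mathcal P_d(h)\ge d!\,h^d\ge(dh/e)^d\ge L .$$

Block $j$ consists of the ranks in $(m_j,m_{j-1}]$ that are at most $L$. Empty blocks are skipped. The hosts of block $j$ are the ranks in $(\lfloor m_j/2\rfloor,m_j]$. Since $m_{j-1}\ge2m_j$, the host sets are disjoint and occur in the order $j=1,\dots,d$.

Block $j$ has at most $jhm_j$ tokens, so it needs at most $5njhm_j$ token parts. Deliver these during layers $1,\dots,j$, using $10nh$ channels per host in each layer.

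In layer $j$, use $n$ more channels to deliver the state at the start of the block. This state is either the constant $x_0$ or, by induction, is $(j-1)$-additive over the previous hosts. The total width is at most $11nh$.

The only host of block $d$ is position $L$. It recovers $x_{L-1}$ and applies $f(\cdot,u_L)$.

*The whole trajectory.* Let $b=\lceil L^{1/d}\rceil$ and $m_j=b^{d-j}$. Layer $j$ treats each positive multiple $t$ of $m_j$ with $t+m_j-1\le L$, using the hosts $[t,t+m_j)$. These host sets are disjoint.

Let $t'$ be the largest multiple of $m_{j-1}$ that is at most $t-m_{j-1}$, or $0$ if that multiple is negative. Then $t-t'<2m_{j-1}$. If $j=1$, then $t'=0$. If $t'>0$, then $t'$ was treated in layer $j-1$, and its hosts all precede $t$.

The step from $x_{t'}$ to $x_t$ needs at most $4nm_{j-1}+1\le5nb\,m_j$ token parts. Layer $j$ delivers these and $x_{t'}$ with at most $6nb$ channels per host. For $j=d$, every position $t$ is its own only host, so it can output $x_t$. ∎

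## D Completing the Proofs

### D.1 Growth Estimates

**Lemma D.1.** *We have $\mathcal L_1(h)=h+1$ and $\mathcal L_2(h)=(h+1)^h$. For $d\ge3$,*

$$\mathrm{Ack}_d(h)\le\mathcal L_d(h)\le\mathrm{Ack}_d(4h).$$

*Moreover, $\mathrm{Ack}_d(n)\le\mathrm{Ack}_{d+n-3}(3)$ for $n\ge3$.*

*Proof.* Directly from the definition, $F_1(m)=(h+1)m$ and $F_2(m)=(h+1)^{hm}m$.

Starting from $F_1\ge\mathrm{Ack}_1$, induction gives

$$F_{k+1}(m)\ge\mathrm{Ack}_k^{\circ hm}(1)=\mathrm{Ack}_{k+1}(hm).$$

This proves the lower estimate.

For the upper estimate, put $x=h^2m$. Then

$$4h^2F_2(m)\le4x\,2^x\le2^{4x}=\mathrm{Ack}_2(4h^2m).$$

Iterate this $hm$ times and use $4h^2m\le8^{hm}\le\mathrm{Ack}_3(3hm)$. The result is $4h^2F_3(m)\le\mathrm{Ack}_3(4hm)$.

Thus $4hF_k(m)\le\mathrm{Ack}_k(4hm)$ holds for $k=3$ and all $m$. If it holds for $k$, then iterating it and using $\mathrm{Ack}_{k+1}(n)\ge2n$ gives

$$4hF_{k+1}(m)\le\mathrm{Ack}_k^{\circ hm}(4hm)\le\mathrm{Ack}_k^{\circ hm}\big(\mathrm{Ack}_{k+1}(2hm)\big)=\mathrm{Ack}_{k+1}(3hm).$$

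So it holds for all $k\ge3$. Take $m=1$.

Finally, for $n\ge3$,

$$\mathrm{Ack}_{k+1}(n)=\mathrm{Ack}_k(\mathrm{Ack}_{k+1}(n-1))\ge\mathrm{Ack}_k(2n-2)\ge\mathrm{Ack}_k(n+1).$$

Repeating this proves the last claim. ∎

### D.2 Proof of Theorem 1(b) and (c)

Let $h^*$ be the least $h\ge1$ with $\mathcal L_d(h)\ge L$. The product is nonconstant on any switch. By Corollary B.6, a correct network must therefore satisfy $L<\mathcal L_d(8rH)$. Together with Proposition C.1, this gives

$$\frac{h^*}{8r}\le H_d(L)\le10n\,h^* .$$

By Lemma D.1, $h^*=L-1$ for $d=1$, and $h^*=\Theta(\log L/\log\log L)$ for $d=2$. For $d\ge3$, we have $\lambda_d(L)/4\le h^*\le\lambda_d(L)$.

Now fix $H\ge30n$. Taking $h=3$ shows that depth $\max(3,\alpha(L))$ suffices. Conversely, a correct network of depth $d\ge3$ satisfies

$$L<\mathrm{Ack}_d(32rH)\le\mathrm{Ack}_{d+32rH-3}(3),$$

so $d\ge\alpha(L)-32rH+3$. Shallower networks can be padded to depth three. This proves (b).

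For (c), the admissible directions in $\mathfrak{so}(3)$ are the unit-speed rotations. Choose $\xi$ with axis perpendicular to $a$. The switch of Corollary B.6 then contains inputs with $g_La=ga$ and with $g_La=-ga$. They receive the same output, so the error is at least $1$ on one of them. ∎

### D.3 Proof of Corollary 4.1

We use two classical facts. By Lie's classification [16], a finite-dimensional transitive Lie algebra of analytic vector fields on the line has dimension at most three, and in dimension three it is $\mathfrak{sl}_2(\mathbb R)$. By Palais's theorem [15], a finite-dimensional Lie algebra generated by complete fields integrates to an action of a connected Lie group $G$. In that case $x_L=g_L\cdot x_0$.

**Dimension at most two.** The group is solvable, so Theorem 1(a) applies.

**Dimension three.** Proposition C.1 gives the upper bound. The admissible directions span $\mathfrak g$, so the vector field of some admissible $\xi$ is nonzero at $x_0$. Then $g\exp(\theta\xi)\cdot x_0$ is nonconstant near $\theta=0$. Corollary B.6 gives the lower bound as in Appendix D.2.

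**Infinite dimension.** We show that the collection of all nondegenerate intervals is closed under lookup. Condition 1 holds because some $f_v(x_0)$ is nonzero. Condition 3 holds with $\Delta t=0$.

For condition 2, fix $J$ and $\nu$. By analyticity, the restrictions of $\mathfrak g$ to $J$ form an infinite-dimensional space of functions. Hence there are points $a_1,\dots,a_\nu\in J$ at which evaluation maps $\mathfrak g$ onto $\mathbb R^\nu$.

Apply Krener's theorem to the fields acting diagonally on $\mathbb R^\nu$. It gives a word of $\nu$ tokens whose durations are local coordinates for $(f_w(a_1),\dots,f_w(a_\nu))$. Inverting these coordinates over a small cube gives a lookup table.

Proposition B.7, with an identity token appended, now shows that a correct network satisfies $L\le\mathcal P_d(3H)$. Conversely, Theorem 2(a) with $n=2$ gives a network of width $22$ whenever $L\le(d/e)^d$. For fixed $H$, both thresholds have logarithm $d\log d+O(d)$. The least depth is therefore $(1+o(1))\log L/\log\log L$. ∎
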